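# Certificates for pivots and numerical rank profiles in inexact arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Dumas, Lucas and Pernet certify triangular decompositions with linear communication by revealing the challenges one coordinate at a time. We ask whether such certificates survive rounding errors. Their certificate for triangular equivalence does. Their LDUP certificate does not: with challenges taken from an equispaced grid, a determinant of the wrong sign is accepted unless the tolerance is exponentially small in the dimension $n$.

We then give a stable certificate for all the pivots of a real matrix of norm at most 1. The Verifier uses one inexact matrix-vector product and $O(n)$ operations, and the Prover adds $O(n^2)$ operations to a rounded Gaussian elimination. For relative accuracy $\varepsilon$, numbers have $O(\log(n\kappa/\varepsilon))$ bits. Here $\kappa$ bounds the inverses of the leading principal submatrices, an assumption needed for completeness only. Soundness comes from the transience of random walks in dimension three and above.

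As applications, we certify determinants and, at a threshold chosen by the Prover in a prescribed window, inertia and numerical rank profiles. Finally, the numerical analogue of the rank profile matrix can be any partial alternating sign matrix.

## 1. Introduction

In an interactive certificate, a *Prover* commits to the result of a computation and then answers random challenges from a *Verifier*, who works much less than she does. The certificate is *perfectly complete* if an honest Prover is always accepted. It is *sound* if a false commitment is accepted only with small probability.

The certificates of Dumas, Lucas and Pernet [8] rest on timing. A vector is revealed entry by entry, and each entry must be answered before the next one is known. This forces triangularity on factors that are never transmitted. It gives certificates for pivots, determinants and rank profiles, with linear communication and a Prover who essentially runs one elimination.

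These protocols are exact, while eliminations over the reals are usually rounded. The matrix itself may be available only through a routine returning approximate products. We therefore ask: *can a rounded elimination be certified in the same way, with a linear number of short messages and one inexact product?*

The difficulty lies in the $n$ rounds. Over a finite field a discrepancy is either zero or not, and each round offers a small chance of cancelling it [6]. Over the reals it only has to fall below a tolerance, and each round offers a chance to shrink it. Aharonov and Green [1] met this effect in a different protocol and compensated with exponentially small errors.

Determinants and signatures of integer matrices have exact certificates [6, 7, 11], but these need exact products and a Prover who computes exactly. Approximate checkers go back to [2], in the model where a fixed program is queried on other inputs. A Gaussian version of Freivalds' test [9] is studied in [10]. The closest works are the approximate sum-check protocol of Bitan et al. [4] and the delegation of approximate arithmetic circuits by Das et al. [5]; see also [13]. The communication bound of [5] is polynomial in the depth of the circuit. It is smaller than ours on shallow circuits, but elimination has depth at least $n$. We know of no earlier certificate for the determinant or the inertia with one inexact product, $O(n)$ numbers of logarithmic length, and an elimination-based Prover.

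We first examine two protocols of [8] over the reals. We then propose a new certificate for the pivots, in which each challenge is a vector of $\mathbb R^m$ and all $m^2$ cross products are tested. The discrepancy of a dishonest Prover becomes a random walk whose steps she controls. For $m\ge3$ we show that it is unlikely to end near the origin. With $m=O(\log n)$, the accuracy certified is within a constant factor of the residual of the Prover's own factorization (Corollary 1).

Table 1 summarizes the results in finite precision. All assume $\|A\|_2\le1$, and the bit lengths are for a constant soundness error. Each uses $O(n)$ rounds, transmitted numbers and Verifier operations, where $n$ is the larger dimension.

| Certified quantity | Needed for completeness | Inexact products | Bits per number |
|---|---|---|---|
| All pivots and $\det A$, to relative error $\varepsilon$ | leading blocks have inverses of norm $\le\kappa$ | 1 | $O(\log(n\kappa/\varepsilon))$ |
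| $\lvert\det A\rvert$, likewise | $\Vert A^{-1}\Vert_2\le\kappa$ | 2 | $O(\log(n\kappa/\varepsilon))$ |
| $\det A$, likewise | $\Vert A^{-1}\Vert_2\le\kappa$; the Prover knows a good row order (one always exists) | 1 | $O(\log(n\kappa/\varepsilon))$ |
| Inertia of all leading blocks of a symmetric $A$, at a shift chosen in a window of width $w$ | nothing | 1 | $O(\log(n/w))$ |
| Numerical row or column rank profile, at a threshold chosen likewise | nothing | 2 | $O(\log(n/w))$ |

*Table 1: Contributions.*

We write $|x|$ for the Euclidean norm, $\|X\|$ for the Frobenius norm and $\|X\|_2$ for the spectral norm. The leading $k\times k$ block of $A$ is $A_k$. A square matrix has *generic rank profile* here if every $A_k$ is invertible. Its *pivots* are then $\pi_k=\det A_k/\det A_{k-1}$, with $\det A_0=1$. The error of a commitment $D=\operatorname{Diag}(d_1,\dots,d_n)$, with all $d_k\neq0$, is

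$$
\Delta(A,D)=\Big(\sum_{k=1}^n(\pi_k/d_k-1)^2\Big)^{1/2}
$$

if $A$ has generic rank profile, and $\Delta(A,D)=1$ otherwise. Thus $\Delta<1$ implies generic rank profile and correct signs for all the pivots. Gaussian vectors are standard and independent.

## 2. Exact certificates run with a tolerance

In this section and the next, operations are on real numbers and only the final test is approximate. Rounding is treated in Section 4.

### 2.1 Triangular one sided equivalence

In [8, §3.1], the Prover claims that $AT=B$ for a lower triangular $n\times n$ matrix $T$. The Verifier reveals $x_1,\dots,x_n$ in order, and she answers each $x_i$ with $y_i=(Tx)_i$. We take $x$ Gaussian and accept if $|Ay-Bx|\le\delta$.

**Proposition 1.** *A Prover using a lower triangular $T$ is rejected with probability at most $\|AT-B\|^2/\delta^2$. If $\|AT-B\|\ge\varepsilon$ for all lower triangular $T$, any Prover is accepted with probability at most $\delta\sqrt n/\varepsilon$.*

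*Proof.* The first claim follows from $\mathbb E|(AT-B)x|^2=\|AT-B\|^2$.

Under the second hypothesis, some column $B_{*,j}$ is at distance at least $\varepsilon/\sqrt n$ from the span of $A_{*,j},\dots,A_{*,n}$. Take a unit vector $z$ orthogonal to this span with $z^TB_{*,j}\ge\varepsilon/\sqrt n$. The value $z^TAy$ is fixed before $x_j$ is drawn. At that time $z^TBx$ is Gaussian with standard deviation at least $\varepsilon/\sqrt n$, so its density is at most $\sqrt{n/2\pi}/\varepsilon$. ∎

### 2.2 LDUP decomposition

In [8, §3.3], the Prover commits to $P$ and $D$. For $i=n,\dots,2$, she receives $\phi_i,\psi_i$, sends $\tilde x_{i-1},\tilde y_{i-1}$, receives $\lambda_i$, and sends $\tilde z_{i-1}$. The Verifier then draws $\phi_1,\psi_1,\lambda_1$. He sets $x=\phi+\tilde x$, $y=\psi+\tilde y$ and $z=\lambda+\tilde z$, with $\tilde x_n=\tilde y_n=\tilde z_n=0$, and tests the vanishing of

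$$
e=\lambda^TAP^T[\,\phi\ \ \psi\,]-z^TD\,[\,x\ \ y\,]\in\mathbb R^2 .
$$

**Proposition 2.** *Let the challenges be independent and identically distributed in $[-1,1]$, with second moment $\nu$, and let the test be $|e|\le\delta$. For $A=I_n$, a Prover committing to $P=I_n$ and $D=\operatorname{Diag}(1,\dots,1,-1)$ can be accepted with probability at least*

$$
1-2\delta^{-1/2}\exp\big(-\tfrac{\nu}{12}\lfloor\tfrac{n-1}2\rfloor\big).
$$

*Proof.* She always sends $\tilde z_i=0$. Then $e=e_1$, where

$$
e_n=2\lambda_n(\phi_n,\psi_n),\qquad e_i=e_{i+1}-\lambda_i(\tilde x_i,\tilde y_i).
$$

Choose $s=\pm1$ with $s\,\mathbb E\lambda_i\le0$. When she sends $(\tilde x_i,\tilde y_i)$, she knows $e_{i+2}$. She sends $0$ if $n-i$ is odd, and $-se_{i+2}$ if $n-i$ is even. In the second case $e_i=(1+s\lambda_i)e_{i+2}$.

On $[-1,1]$ we have $\sqrt{1+t}\le1+t/2-t^2/12$, so $\mathbb E\sqrt{1+s\lambda_i}\le1-\nu/12$. There are $\lfloor(n-1)/2\rfloor$ such factors, and $|e_n|^{1/2}\le2$. Markov's inequality for $|e|^{1/2}$ concludes. ∎

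For an equispaced grid from $-1$ to $1$ we have $\nu\ge1/3$. Soundness then requires $\delta=2^{-\Omega(n)}$. With a larger tolerance, polynomially many independent repetitions do not help, by the union bound. Capping the size of the messages does not help either, because $|e_n|,|e_{n-1}|,\dots$ is a nonnegative supermartingale.

## 3. A stable certificate for the pivots

### 3.1 LDU decomposition with vector challenges

The Prover holds an approximate decomposition $A\approx LDU$, with $L$ and $U$ unit triangular. Protocol 1 differs from that of [8] in two ways. The challenges are vectors of $\mathbb R^m$. They are also added to offsets that the Prover has just sent, so that she performs two back substitutions online.

| Prover | | Verifier |
|---|:-:|---|
| $A\approx LDU$ | $\xrightarrow{\ D\ }$ | all $d_k\ne0$? |
| **for** $k=n$ **down to** $1$: | | |
| $\zeta_k=-\sum_{i>k}L_{ik}\lambda_i$, $\quad\xi_k=-\sum_{j>k}U_{kj}\phi_j$ | $\xrightarrow{\zeta_k,\ \xi_k}$ | |
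| | $\xleftarrow{u_k,\ v_k}$ | $u_k,v_k\in\mathbb R^m$ Gaussian |
| both set $\lambda_k=\zeta_k+u_k$, $\quad\phi_k=\xi_k+v_k/d_k$ | | |
| **end for** | | is $E=\Lambda^TA\Phi-G^TH$ small? |

*Protocol 1: Pivots of a real matrix. The $n\times m$ matrices $\Lambda,\Phi,G,H$ have rows $\lambda_k^T,\phi_k^T,u_k^T,v_k^T$.*

**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$.*

1. *If the Prover follows Protocol 1, then $\mathbb E\|E\|^2=m^2\|X\|^2$, where $X=L^{-1}A(DU)^{-1}-I$.*
2. *Let $m\ge3$, $0<p<m-2$ and $c=m-2-p$. For every commitment $D$ and every strategy of the Prover,*

$$
\mathbb E\,\|E\|^{-p}\le c^{-p}\big(\Delta(A,D)^{-p}+2^{p/2}n\big).
$$

We need two lemmas. The first is a quantitative form of the classical fact that $|x|^{-p}$ is superharmonic on $\mathbb R^m$ for $0<p\le m-2$, which underlies the transience of Brownian motion for $m\ge3$. In both lemmas $m,p,c$ are as in Theorem 1, and $h>0$.

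**Lemma 1.** *Let $y$ be a point of a Euclidean space $W$. Let $J:\mathbb R^m\to W$ be linear with $|Jx|=s|x|$ for all $x$. For $v$ Gaussian,*

$$
\mathbb E\,(h+|y+Jv|^2)^{-p/2}\le(h+|y|^2+cs^2)^{-p/2}.
$$

*Proof.* The case $s=0$ is trivial. The component of $y$ orthogonal to the image of $J$ can be absorbed in $h$, so we may assume $W=\mathbb R^m$ and $J=sI$.

For $0\le\theta\le s^2$, put $\rho=h+|x|^2+c(s^2-\theta)$ and $f(x,\theta)=\rho^{-p/2}$. Then $\partial_\theta f=\frac{pc}2\rho^{-p/2-1}$. Since $|x|^2\le\rho$, the Laplacian in $x$ satisfies

$$
\nabla^2f=-pm\,\rho^{-p/2-1}+p(p+2)|x|^2\rho^{-p/2-2}\le-pc\,\rho^{-p/2-1}.
$$

These derivatives are bounded because $h>0$. Therefore

$$
\frac{d}{d\theta}\,\mathbb Ef(y+\sqrt\theta\,v,\theta)=\mathbb E\big(\partial_\theta f+\tfrac12\nabla^2f\big)\le0 .
$$

It remains to compare $\theta=s^2$ with $\theta=0$. ∎

**Lemma 2.** *Let $Y\in\mathbb R^{m\times m}$, $\alpha,\beta\in\mathbb R^m$ and $\gamma\in\mathbb R$. For $u,v$ Gaussian,*

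$$
\mathbb E\big(h+\|Y+\alpha v^T+u\beta^T+\gamma uv^T\|^2\big)^{-p/2}\le\big(h+\|Y\|^2+c|\alpha|^2+c|\beta|^2+c^2\gamma^2\big)^{-p/2}.
$$

*Proof.* Fix $u$ and apply Lemma 1 with $Jv=(\alpha+\gamma u)v^T$. The average over $v$ is at most

$$
\big(h+\|Y+u\beta^T\|^2+c|\alpha+\gamma u|^2\big)^{-p/2}.
$$

Apply Lemma 1 again, now in $\mathbb R^{m\times m}\times\mathbb R^m$, with $y=(Y,\sqrt c\,\alpha)$ and $Ju=(u\beta^T,\sqrt c\,\gamma u)$. For this map $s^2=|\beta|^2+c\gamma^2$. ∎

*Proof of Theorem 1.* If the Prover is honest, then $L^T\Lambda=G$ and $DU\Phi=H$. Hence $E=G^TXH$, and each of its $m^2$ entries has second moment $\|X\|^2$.

For the second claim, fix the commitment and the Prover's own coins. As in the exact analysis of [6], we follow the discrepancy along the Schur complements. Let $k_0$ be the least $k$ with $A_k$ singular, or $n+1$ if there is none. For $k\le k_0$, let $S^{(k)}$ be the Schur complement of $A_{k-1}$ in $A$, indexed by $k,\dots,n$, and set

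$$
E_k=\sum_{i,j\ge k}S^{(k)}_{ij}\lambda_i\phi_j^T-\sum_{i\ge k}u_iv_i^T .
$$

Thus $E_1=E$, and $E_k$ is determined at the end of round $k$. For $k<k_0$ put $t_k=\pi_k/d_k$. For $h>0$ and $k\le k_0$ define

$$
h_k=h+c^2\sum_{i<k}(t_i-1)^2,\qquad M_k=\mathbb E\,(h_k+\|E_k\|^2)^{-p/2}.
$$

*A round with $k<k_0$.* One elimination step gives

$$
E_k=E_{k+1}+t_k(u_k+a)(v_k+b)^T-u_kv_k^T,
$$

where

$$
a=\zeta_k+\sum_{i>k}\frac{S^{(k)}_{ik}}{\pi_k}\lambda_i,\qquad b=d_k\Big(\xi_k+\sum_{j>k}\frac{S^{(k)}_{kj}}{\pi_k}\phi_j\Big).
$$

The Prover controls $a$ and $b$, but both are fixed before $u_k,v_k$ are drawn. Write $t=t_k$ and apply Lemma 2 with $Y=E_{k+1}+t\,ab^T$, $\alpha=ta$, $\beta=tb$ and $\gamma=t-1$. Conditionally on the past, the expectation of $(h_k+\|E_k\|^2)^{-p/2}$ is at most $(h_{k+1}+Q)^{-p/2}$, where

$$
Q=\|E_{k+1}+t\,ab^T\|^2+ct^2(|a|^2+|b|^2).
$$

The first term shows that she can move the discrepancy deterministically. The second is the noise that this move costs her. Put $x=\|E_{k+1}\|$, $s=|t||a||b|$ and $r=c|t|$, so that $Q\ge(x-s)^2+2rs$. There are two cases.

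- If $x\le r$, then $Q\ge x^2+s^2+2s(r-x)\ge x^2$.
- If $x>r$, then $Q\ge(x-s-r)^2+2rx-r^2\ge r^2$. Hence $h_{k+1}+Q\ge c^2\big((t-1)^2+t^2\big)\ge c^2/2$.

In both cases $(h_{k+1}+Q)^{-p/2}\le(h_{k+1}+x^2)^{-p/2}+2^{p/2}c^{-p}$. Therefore

$$
M_k\le M_{k+1}+2^{p/2}c^{-p}.\tag{1}
$$

*The index $k_0$.* If $k_0=n+1$, then $E_{k_0}=0$ and $M_{k_0}=(h+c^2\Delta^2)^{-p/2}$.

Otherwise $\Delta=1$ and $S^{(k_0)}_{k_0k_0}=0$. The definition of $E_{k_0}$ then gives

$$
E_{k_0}=Y+\alpha v_{k_0}^T+u_{k_0}\beta^T-u_{k_0}v_{k_0}^T,
$$

with $Y,\alpha,\beta$ fixed before $u_{k_0},v_{k_0}$ are drawn. Lemma 2 yields $M_{k_0}\le c^{-p}$.

So $M_{k_0}\le(c\Delta)^{-p}$ in either case. Sum (1) over $k<k_0$ and let $h$ decrease to $0$. ∎

### 3.2 Certifying the accuracy of the factorization

With logarithmically many columns, almost no accuracy is lost between what the Prover holds and what the Verifier learns.

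**Corollary 1.** *Let $0<\varepsilon\le1$, $p=\lceil\log_2(4n+4)\rceil$ and $m=2p+2$. Run Protocol 1 in real arithmetic, and accept if $\|E\|\le p\varepsilon/4$. An honest Prover with $\|L^{-1}A(DU)^{-1}-I\|\le\varepsilon/24$ is accepted with probability at least $3/4$. A commitment with $\Delta(A,D)\ge\varepsilon$ is accepted with probability at most $1/4$.*

*Proof.* Here $c=p$ and $m\le3p$. By Markov's inequality, the honest Prover is rejected with probability at most $144\|X\|^2/\varepsilon^2\le1/4$. The false commitment is accepted with probability at most

$$
(\varepsilon/4)^p(\varepsilon^{-p}+2^{p/2}n)\le(n+1)2^{-p}\le1/4 .
$$
∎

### 3.3 A single matrix-vector product

Computing $E$ takes $m$ products by $A$. A final Gaussian projection, as in [10], reduces this to one.

**Corollary 2.** *Take $m=4$. After the last round, draw a Gaussian $g\in\mathbb R^4$ and accept if $|Eg|\le\delta$. Any Prover is accepted with probability at most $1.6\,\delta\,(1/\Delta(A,D)+\sqrt2\,n)$.*

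*Proof.* Given $E$, the component of $Eg$ along a leading left singular vector is Gaussian with standard deviation $\|E\|_2\ge\|E\|/2$. The test therefore passes with probability at most $2\sqrt{2/\pi}\,\delta/\|E\|$. Apply Theorem 1 with $p=c=1$. ∎

## 4. Linear communication certificates in finite precision

From now on $\|A\|_2\le1$. The Verifier accesses $A$ only through an *$\eta$-product*. This is a routine which, given $x$, returns some $y$ with $|y-Ax|\le\eta|x|$. Its errors may be adversarial.

Sampling a truncated Gaussian counts as one operation. An imperfect sampler adds its total statistical error to the soundness error.

### 4.1 The pivots

Fix $\kappa\ge1$ and $\varepsilon,\sigma\in(0,\frac12]$, and set

$$
K=20\sqrt n\,\kappa^2,\qquad\Gamma=\sqrt{2\ln(48n/\sigma)},\qquad M=2K\Gamma\sqrt n,\qquad\delta=\frac{\sigma\varepsilon}{8n}.
$$

Let $\eta=2^{-b}$ be the largest power of two below $\delta/(CnM^3)$, for a large enough absolute constant $C$. Thus $b=O(\log(n\kappa/\varepsilon\sigma))$.

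**Protocol 2** is Protocol 1 with $m=4$ and the following changes.

1. The Verifier rejects if some $|d_k|<1/K$.
2. Each Gaussian entry, including those of $g$, is truncated towards zero to a multiple of $\eta$. This gives $\hat G,\hat H,\hat g$. If a truncated entry exceeds $\Gamma$ in absolute value, he accepts at once.
3. The offsets $\zeta_k,\xi_k$ and the quotients $\hat v_k/d_k$ are rounded to multiples of $\eta$. This gives $\hat\Lambda,\hat\Phi$. He rejects if one of their entries exceeds $M$ in absolute value.
4. He obtains an $\eta$-product $y$ for $x=\hat\Phi\hat g$. He accepts if $r=\hat\Lambda^Ty-\hat G^T\hat H\hat g$ satisfies $|r|\le\delta/2$.

**Theorem 2.** *Let $A\in\mathbb R^{n\times n}$ with $\|A\|_2\le1$.*

1. *If $\|A_k^{-1}\|_2\le\kappa$ for all $k$, Protocol 2 is perfectly complete.*
2. *Without this assumption, a commitment with $\Delta(A,D)\ge\varepsilon$ is accepted with probability at most $\sigma$.*

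*The protocol transmits $17n$ numbers. The Verifier uses one $\eta$-product and $O(n)$ operations. The Prover uses one rounded elimination and $O(n^2)$ further operations. All numbers have $O(\log(n\kappa/\varepsilon\sigma))$ bits.*

We first record the standard backward error analysis in the form we need.

**Lemma 3.** *Let $\|A\|_2\le1$, $\|A_k^{-1}\|_2\le\kappa$ for all $k$, and $\eta\le1/(2\kappa)$. Elimination on numbers of $O(\log(n/\eta))$ bits produces $L,D,U$ with $\|A-LDU\|_2\le\eta$. The matrices $L$, $D$, $U$, $L^{-1}$ and $(DU)^{-1}$ have spectral norm at most $K$.*

*Proof.* Suppose first that $A'=LDU$ is within $\eta$ of $A$. Then $\|A'\|_2\le2$ and $\|(A'_k)^{-1}\|_2\le2\kappa$. Up to padding by zeros, column $k$ of $(DU)^{-1}$ is the last column of $(A'_k)^{-1}$, and row $k$ of $(LD)^{-1}$ is its last row. Both matrices therefore have norm at most $2\sqrt n\kappa$. The Schur complement formula gives $|d_k|\le2+8\kappa\le10\kappa$. The other bounds follow from $L=A'(DU)^{-1}$, $U=(LD)^{-1}A'$ and $L^{-1}=D(LD)^{-1}$.

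Now round the entries of $A$ to multiples of a power of two $\eta'\approx\eta/(40n\kappa)$. For $k=1,\dots,n$, compute $d_k$, column $k$ of $L$ and row $k$ of $U$ by the usual recurrences, with exact inner products and one rounding to a multiple of $\eta'$ per entry. An entry $(i,j)$ of $A-LDU$ with $\min(i,j)=k$ is then at most $\eta'(1+\max(1,|d_k|))$ in absolute value.

By induction on $k$, the block $(LDU)_k$ is within $\eta$ of $A_k$. The first paragraph applies to this block and gives $0<|d_k|\le10\kappa$, so the induction continues. ∎

*Proof of Theorem 2.* An honest Prover uses the factors of Lemma 3. Step 1 passes because $1/d_k$ is a diagonal entry of $(DU)^{-1}$. Assume that the Verifier does not accept in step 2. Entrywise,

$$
|L^T\hat\Lambda-\hat G|\le\eta,\qquad|DU\hat\Phi-\hat H|\le2K\eta\le1 .
$$

The columns of $L^T\hat\Lambda$ and $DU\hat\Phi$ thus have norm at most $2\Gamma\sqrt n$. Those of $\hat\Lambda$ and $\hat\Phi$ have norm at most $M$, so step 3 passes. Finally,

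$$
r=\hat\Lambda^T(y-Ax)+\hat\Lambda^T(A-LDU)\hat\Phi\hat g+\big((L^T\hat\Lambda)^TDU\hat\Phi-\hat G^T\hat H\big)\hat g .
$$

Each term is $O(nM^3\eta)$, so $|r|\le\delta/2$ when $C$ is large enough.

Now let the Prover be arbitrary, with $\Delta\ge\varepsilon$. There are at most $12n$ Gaussian entries, so step 2 accepts with probability at most $24n\,e^{-\Gamma^2/2}=\sigma/2$.

Her strategy also defines a strategy for Protocol 1: truncate the challenges, pass them to her, and forward her offsets. Run both protocols on the same Gaussians, and suppose that step 4 accepts. The entries of $G,H,g,\Lambda$ are within $\eta$ of their rounded versions, and those of $\Phi$ are within $(K+1)\eta$. All these entries are $O(M)$, and $\|A\|_2\le1$. Replacing one factor at a time, and including the error of the product, gives

$$
|Eg-r|=O(nM^3\eta).
$$

Hence $|Eg|\le\delta$ when $C$ is large enough. By Corollary 2, this has probability at most $1.6\,\delta(1/\varepsilon+\sqrt2\,n)\le\sigma/2$.

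The messages are $D$ and four vectors of length 4 per round. The Prover's offsets cost $O(n)$ operations per round. The Verifier computes $x$ and $r$ in $O(n)$ operations. ∎

### 4.2 The determinant

**Corollary 3.** *Let $\|A\|_2\le1$. In each case below, the stated quantity is certified to relative error $\varepsilon$, with perfect completeness and soundness error $\sigma$. Communication and Verifier time are $O(n)$, on numbers of $O(\log(n\kappa/\varepsilon\sigma))$ bits. The conditioning hypotheses are used only for completeness.*

1. *The value $\det A$, with one inexact product, if $\|A_k^{-1}\|_2\le\kappa$ for all $k$. This holds when $A$ is positive definite and $\|A^{-1}\|_2\le\kappa$.*
2. *The value $|\det A|$, with one inexact product by $A$ and one by $A^T$, if $\|A^{-1}\|_2\le\kappa$.*
3. *The value $\det A$, with one inexact product, if $\|A^{-1}\|_2\le\kappa$ and the Prover knows a permutation $P$ with $\|((PA)_k)^{-1}\|_2\le n^{3/2}\kappa$ for all $k$. Such a $P$ always exists.*

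*Proof.* Run Protocol 2 with accuracy $\varepsilon/(2\sqrt n)$. If $\Delta$ is below this value, then $\sum_k|\pi_k/d_k-1|\le\varepsilon/2$. Hence

$$
\Big|\det A\Big/\prod_kd_k-1\Big|\le e^{\varepsilon/2}-1\le\varepsilon .
$$

This proves the first case; the positive definite instance follows from interlacing. The second case is the first applied to $A^TA$, with $\kappa^2$ in place of $\kappa$. In the third, the Prover also commits to $P$, and the protocol is run on $PA$.

The existence of $P$ follows the argument of Shah and Urschel [14, §3]. We use the following fact from that paper, which is also a consequence of Lyons' domination theorem [12]. For invertible $A$, there is a random chain $I_1\subset\dots\subset I_n$ in which $I_k$ equals a given $k$-set $I$ with probability proportional to $\det(A_{I,1..k})^2$.

Write $A=QR$ with $Q$ orthogonal and $R$ upper triangular. The probability above is $\det(Q_{I,1..k})^2$. By the Cauchy–Binet formula,

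$$
\mathbb E\,\|Q_{I_k,1..k}^{-1}\|^2\le\sum_{|I|=k}\|\operatorname{adj}Q_{I,1..k}\|^2=k(n-k+1).
$$

These bounds sum to at most $n^3$. So for some chain, all these inverses have norm at most $n^{3/2}$. Order the rows along it. Then $A_{I_k,1..k}=Q_{I_k,1..k}R_k$ and $\|R_k^{-1}\|_2\le\kappa$. ∎

We do not bound the cost of finding $P$. The Prover may use any pivoting rule, and pays only the logarithm of the conditioning that she obtains.

### 4.3 Inertia

For a symmetric matrix, no conditioning hypothesis is needed once the Prover may move the shift slightly.

**Corollary 4.** *Let $B\in\mathbb R^{n\times n}$ be symmetric with $\|B\|_2\le1$, and let $J\subset[-1,1]$ be an interval of length $w>0$. The Prover can choose $\tau\in J$ and certify, for all $k$ at once, the number of eigenvalues of $B_k$ above $\tau$. The certificate is perfectly complete and has soundness error $\sigma$. It uses one inexact product, and $O(n)$ communication and Verifier operations, on numbers of $O(\log(n/w\sigma))$ bits.*

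*Proof.* Let $h$ be the largest power of two not exceeding $w/(8n^2)$. The interval $J$ contains at least $8n^2$ multiples of $h$. The blocks $B_k$ have at most $n^2$ eigenvalues in total, and each is at distance less than $h$ from at most two of these multiples. So at least three quarters of the multiples are at distance at least $h$ from all the eigenvalues.

The Prover commits to one such multiple $\tau$. Protocol 2 is then run on $(B-\tau I)/2$, with $\kappa=2/h$ and $\varepsilon=1/2$. It is perfectly complete by Theorem 2.

For any choice of $\tau$, the inequality $\Delta<1/2$ implies that each $d_k$ has the sign of the true pivot. By Sylvester's law of inertia, the number of positive values among $d_1,\dots,d_k$ is then the required count for $B_k$. ∎

For instance, with $J=[-w,0]$, the Prover can show that a positive semidefinite $B$ satisfies $B\succ-wI$.

### 4.4 Column or row rank profile

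Let $A\in\mathbb R^{\ell\times n}$ and $\tau>0$. Write $\rho_\tau(i,j)$ for the number of singular values of $A_{1..i,1..j}$ above $\tau$. The *numerical column rank profile* is the set of $j$ with $\rho_\tau(\ell,j)>\rho_\tau(\ell,j-1)$. For small enough $\tau$ it is the usual column rank profile. The row version is defined in the same way.

A *staircase* is a chain of pairs $(i,j)$ from $(0,0)$ to $(\ell,n)$, in which each step adds one row or one column.

**Corollary 5.** *Let $\|A\|_2\le1$. Fix a staircase and an interval $J\subset(0,1]$ of length $w>0$. The Prover can choose $\tau\in J$ and certify $\rho_\tau$ along the whole staircase. The guarantees and costs are those of Corollary 4 in dimension $\ell+n$, with one inexact product by $A$ and one by $A^T$. In particular, she can certify the numerical column or row rank profile at $\tau$.*

*Proof.* Take

$$
B=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},
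$$

with its indices listed in the order in which the staircase adds them. The positive eigenvalues of its leading blocks are the nonzero singular values of the submatrices on the staircase. Apply Corollary 4. For the column rank profile add all the rows first, and for the row rank profile all the columns. ∎

### 4.5 Rank profile matrix

The rank profile matrix is the table of mixed differences of the ranks of the leading submatrices. Its numerical analogue is therefore

$$
\mathcal R^\tau_A(i,j)=\rho_\tau(i,j)-\rho_\tau(i-1,j)-\rho_\tau(i,j-1)+\rho_\tau(i-1,j-1).
$$

In the exact case it has at most one nonzero entry in each row and column, and so has a short description. This fails at a positive threshold.

A *partial alternating sign matrix* is a matrix in which all initial sums along rows and along columns lie in $\{0,1\}$. The link between such matrices and rank tables is classical; see [3].

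**Theorem 3.** *For every $\tau>0$, the matrices $\mathcal R^\tau_A$ with $A\in\mathbb R^{\ell\times n}$ are exactly the $\ell\times n$ partial alternating sign matrices.*

*Proof.* By summation, these matrices correspond to the tables $\rho$ that vanish when $ij=0$ and increase by 0 or 1 at each step in $i$ or $j$. The number $\rho_\tau(i,j)$ counts the positive eigenvalues of

$$
Z_{ij}=\begin{bmatrix}-\tau I_i&A_{1..i,1..j}\\A_{1..i,1..j}^T&-\tau I_j\end{bmatrix}.
$$

By Cauchy interlacing, $\rho_\tau$ is such a table.

Conversely, take such a table $\rho$. We choose the entries of $A$ in lexicographic order, keeping each $Z_{ij}$ invertible with $\rho(i,j)$ positive eigenvalues. This holds when $ij=0$.

At position $(i,j)$, the Schur complement of $Z_{i-1,j-1}$ in $Z_{ij}$ has the form

$$
N=\begin{bmatrix}\alpha&A_{ij}+\gamma\\A_{ij}+\gamma&\beta\end{bmatrix},
$$

where $\alpha,\beta,\gamma$ depend only on earlier entries. The scalars $\alpha$ and $\beta$ are the Schur complements of $Z_{i-1,j-1}$ in $Z_{i,j-1}$ and in $Z_{i-1,j}$, so they are nonzero.

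Put $\rho_0=\rho(i-1,j-1)$. By additivity of inertia, $\alpha>0$ exactly when $\rho(i,j-1)=\rho_0+1$, and $\beta>0$ exactly when $\rho(i-1,j)=\rho_0+1$. We need $N$ to be invertible with $q=\rho(i,j)-\rho_0$ positive eigenvalues.

- If $q=1$, take $A_{ij}$ so large that $\det N<0$.
- If $q=0$, the conditions on $\rho$ force $\alpha,\beta<0$. Take $A_{ij}=-\gamma$.
- If $q=2$, they force $\alpha,\beta>0$. Take $A_{ij}=-\gamma$ again. ∎

There are $2^{\Theta(n^2)}$ alternating sign matrices of order $n$ [15]. Writing down $\mathcal R^\tau_A$ therefore takes $\Theta(n^2)$ bits in the worst case, against $O(n\log n)$ for the exact rank profile matrix. Corollary 5 certifies its leading sums along any one staircase. We do not give a certificate for the whole of $\mathcal R^\tau_A$, even under the promise that it has no negative entry.
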